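\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.0in]{geometry}
\newtheorem{asu}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{design}{Design}
\newcommand{\MTE}{\mathrm{MTE}}
\newcommand{\OR}{\mathrm{OR}}

\begin{document}
\title{Heterogeneous Treatment Effects without a First-Stage Model: Causal Kernels and a Sharp Odds-Ratio Limit for Randomized Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smooth Minimum Distance (SMD) estimators replace a first-stage model with a kernel in the instrument. We ask what they estimate when effects vary in ways that the fitted equation omits. Consider a scalar instrument, an intercept, $r$ slopes, and an ordered first stage (a monotone one when $r=1$). We show that the last coefficient always lies in the range of the just-identified IV estimands if and only if every kernel matrix on at most $r+2$ ordered points has an inverse with alternating signs. In three designs with a randomized instrument and monotone selection, the same condition decides whether a treatment, interaction, or dose-response coefficient is a convex average of causal effects. The Gaussian and Laplace kernels pass, and the Cauchy kernel fails. With a continuous instrument, no kernel works for all single-peaked propensity scores. We then consider all tests in the threshold-crossing model with a continuous randomized instrument, outcomes in $[0,1]$, and an unrestricted propensity score. A harmful effect of size $\tau$ on compliers can always be distinguished from nonnegative effects if and only if $\tau(\OR-1)>1$, where $\OR$ is the odds ratio between the highest and lowest take-up rates.
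\end{abstract}

\section{Introduction}\label{sec:intro}

Integrated conditional moment methods, which go back to \citet{Bierens} and \citet{DL}, allow instrumental variable (IV) estimation without a model for the first stage. They include the SMD estimator of \citet{LP}, the linear estimators of \citet{Esc} and \citet{Tsy}, and the R-SMD estimator of \citet{AS} for partially linear models. \citet{Sun} adds a debiasing step and uses the resulting D-RSMD estimator to recover a treatment coefficient and its interactions from one instrument. That paper takes the form of the heterogeneity as known, and it names unobserved heterogeneity as the eventual goal.

Once effects vary in unmodelled ways, the conditional moment restriction generally fails and the estimand depends on the kernel. The usual minimal requirement, since \citet{IA}, is that an IV estimand be an average of causal effects with nonnegative weights. The weights can be negative when the instrument is not aligned with the propensity score \citep{HUV}. Checking them requires the propensity score, which is the object that SMD is meant to avoid. This paper determines when the check can be skipped, and what any method can learn when nothing is known about the first stage.

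Our first result classifies kernels. Take a scalar instrument and an equation with an intercept and $r$ slopes. Suppose that the first stages are ordered, a shape condition that reduces to monotonicity when $r=1$. The last SMD coefficient lies in the range of the just-identified estimands, for every such design, if and only if the inverse kernel matrices on at most $r+2$ points have alternating signs. For a binary treatment with monotone take-up and a randomized instrument, the kernel $k(z-z')$, with $k(0)=1$, therefore guarantees nonnegative weights exactly when
\begin{equation}\label{eq:three}
k\ge 0\quad\text{and}\quad k(s+t)\le k(s)k(t)\quad\text{for all }s,t>0 .
\end{equation}
The case $r=2$ covers the interaction coefficient of \citet{Sun}, and general $r$ covers polynomial dose-response equations. The shape condition matters: with a continuous instrument, every kernel gives the wrong sign for some single-peaked propensity score.

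Our second result applies to all procedures. Consider the threshold-crossing model with a continuous randomized instrument, outcomes in $[0,1]$, and an unrestricted propensity score. For any weakly closed hypothesis about effects, we characterize the distributions against which a valid test can have power. The characterization gives an exact threshold. Let $\OR$ be the odds ratio between the highest and lowest take-up rates. Every harmful effect on compliers larger than $1/(\OR-1)$ can be detected. At or below that size, there is an outcome distribution for which no valid test has power above its level, at any sample size. If take-up runs from $20\%$ to $60\%$, the threshold is one fifth of the range of the outcome. The same argument bounds the negative weight of any IV estimand by a function of one observable odds ratio.

The closest econometric work studies other estimators. \citet{Kol}, \citet{And} and \citet{CK} treat estimators built from finitely many moments, the last with a focus on the GMM weighting matrix. \citet{MTW} and \citet{BBMT} study 2SLS with several instruments and with covariates. \citet{dC} and \citet{Small} weaken monotonicity. We are not aware of a necessary and sufficient condition on the SMD kernel, or of the odds-ratio threshold.

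Several of our tools are classical. That total positivity of the kernel is \emph{sufficient} follows from the composition formula in \citet{Karlin}, and \citet{Muk} uses the related fact that log-concave kernels preserve monotonicity. We claim no novelty for this. The exact condition is weaker than total positivity, and its sufficiency rests on a different argument (Lemma \ref{lem:add}). Our impossibility proof uses a collision argument familiar from distribution-free inference \citep{Barber}, and \citet{BM} discuss the general link between testability and closures of the null.

Section \ref{sec:frame} sets out the estimand and three causal designs. Section \ref{sec:kernel} classifies kernels. Section \ref{sec:large} treats an unrestricted first stage. Section \ref{sec:app} applies the results to R-SMD and D-RSMD. All proofs are in the Appendix.

\section{Framework and Motivation}\label{sec:frame}

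We observe independent copies of an outcome $y$, regressors $P=(P_0,\dots,P_r)'$ with $P_0=1$ and $r\ge1$, and an instrument $Z$. Write
\[
m(z)=E(y\mid Z=z),\qquad u_s(z)=E(P_s\mid Z=z).
\]

\begin{asu}[Regularity]\label{ass:reg}\ \\
(a) $y$ and $P$ are integrable. $Z$ takes values in a Borel set $\mathcal Z\subset\mathbb R$ and is not concentrated on $r$ or fewer points.\\
(b) The kernel is $\kappa(z,z')=k(z-z')$ with $k(t)=\int e^{itx}d\mu(x)$, where $\mu$ is a symmetric probability measure with a strictly positive density.
\end{asu}

Part (a) allows discrete and continuous instruments. Part (b) covers, up to normalization, the scalar kernels of \citet{Sun}. It implies that $k$ is continuous, that $k(0)=1$, and that $k$ vanishes at infinity. It also implies that, for two independent observations $j$ and $l$,
\[
\langle f,g\rangle=E[\kappa(Z_j,Z_l)f(Z_j)g(Z_l)]
\]
is an inner product on integrable functions of $Z$.

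The SMD estimand $\theta$ minimizes $E[\kappa(Z_j,Z_l)(y_j-P_j'\theta)(y_l-P_l'\theta)]$. It is thus the coefficient vector of the projection of $m$ on $u_0,\dots,u_r$. We do not assume that $E(y-P'\theta\mid Z)=0$. Let $\Pi$ be the projection on $u_0,\dots,u_{r-1}$, and put $Q(f,g)=\langle f-\Pi f,\,g-\Pi g\rangle$. When $u_0,\dots,u_r$ are linearly independent,
\begin{equation}\label{eq:theta}
\theta_r=\frac{Q(m,u_r)}{Q(u_r,u_r)}=\frac{E[h(Z)y]}{E[h(Z)P_r]},
\qquad h(z)=E[\kappa(z,Z)(u_r-\Pi u_r)(Z)].
\end{equation}
So SMD is IV with a bounded instrument $h$ that the kernel constructs.

We use the following shape condition, known in approximation theory as a complete Chebyshev system \citep{KS}.

\begin{defn}
Functions $u_0,\dots,u_s$ are \emph{ordered} if $\det[u_b(z_a)]_{a,b=0}^{c}>0$ for every $c\le s$ and all $z_0<\dots<z_c$ in $\mathcal Z$. A function $f$ is \emph{convex relative to} $u_0,\dots,u_{r-1}$ if the determinant of $(u_0,\dots,u_{r-1},f)$ at $z_0<\dots<z_r$ is always nonnegative.
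\end{defn}

If $u_0,\dots,u_r$ are ordered, any $r+1$ instrument values just identify the equation. We write $\theta_r(z_0,\dots,z_r)$ for the last coordinate of the solution of $m(z_a)=\sum_s\theta_su_s(z_a)$, $a=0,\dots,r$. For $r=1$, ordered means that $u_1$ is strictly increasing, convex means nondecreasing, and $\theta_1(z_0,z_1)$ is a Wald ratio.

In each of the next three designs, $Z$ is independent of all the other primitives, and potential outcomes are integrable.

\begin{design}[Binary treatment, $r=1$]\label{d1}
$P=(1,W)'$, $W=W(Z)\in\{0,1\}$, and $y=y(W)$. Each individual's potential treatment $W(z)$ is nondecreasing in $z$. The propensity score $p(Z)=u_1(Z)$ is not constant. Effects are unrestricted.
\end{design}

\begin{design}[Interaction, $r=2$]\label{d2}
$P=(1,W,WX_1)'$, $W=1\{T\le Z\}$, and $y=y(W)$. The threshold $T$ has support $\mathbb R$. The covariate $X_1$ is bounded, its law given $T=t$ is stochastically increasing in $t$, and its conditional mean is strictly increasing. Moreover $E[y(1)-y(0)\mid X_1,T]=\gamma(X_1)$ for an unknown $C^1$ function $\gamma$.
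\end{design}

\begin{design}[Dose-response, any $r$]\label{d3}
$P=(1,D,\dots,D^r)'$, $D=V_0+V_1\pi(Z)$, and $y=G(D)$. The function $\pi:\mathcal Z\to[0,1]$ is strictly increasing. The variables $V_0$ and $V_1\ge0$ are bounded, with $E(V_1)>0$. The random function $G$ is $C^r$ and may depend on $(V_0,V_1)$. On each bounded interval, $G$ and its first $r$ derivatives have a nonrandom bound.
\end{design}

The direction of monotonicity need not be known, since $Z$ or $X_1$ can be replaced by its negative. The selection conditions of Design \ref{d2} then hold, for example, in the probit model $W=1\{a(Z)+\beta X_1\ge v\}$, with $a$ an unknown increasing bijection of $\mathbb R$, $\beta\ne0$, $X_1$ nondegenerate, and $v$ normal and independent of $X_1$. That design allows the linear interaction to be misspecified, but it excludes selection on gains given $X_1$.

\section{Causal Kernels}\label{sec:kernel}

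\begin{defn}
The kernel is \emph{$r$-alternating} if, for all $N\le r+2$ and all real $z_1<\dots<z_N$, the matrix $K=[\kappa(z_a,z_b)]$ satisfies $(-1)^{a+b}(K^{-1})_{ab}\ge0$ for all $a,b$.
\end{defn}

This condition involves the kernel alone, so it can be checked before any data are seen.

\begin{theorem}[Classification of kernels]\label{thm:main}
Under Assumption \ref{ass:reg}, the following are equivalent.
\begin{enumerate}
\item[(i)] The kernel is $r$-alternating.
\item[(ii)] For every law of $Z$ and all ordered integrable $u_0,\dots,u_{r-1}$, we have $Q(f,g)\ge0$ whenever $f$ and $g$ are integrable and convex relative to $u_0,\dots,u_{r-1}$.
\item[(iii)] For every law of $(y,P,Z)$ with ordered $u_0,\dots,u_r$,
\[
\inf_{z_0<\dots<z_r}\theta_r(z_0,\dots,z_r)\ \le\ \theta_r\ \le\ \sup_{z_0<\dots<z_r}\theta_r(z_0,\dots,z_r).
\]
\end{enumerate}
\end{theorem}

An instrument with $r+2$ values gives the smallest overidentified design. The theorem shows that a kernel which behaves well in those designs behaves well for every instrument distribution. Statement (ii) is a kernel version of Chebyshev's covariance inequality, and it yields the causal weights.

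\begin{theorem}[Causal interpretation]\label{thm:causal}
Let Assumption \ref{ass:reg} hold and fix one of the three designs. If the kernel is $r$-alternating, then
\begin{align*}
\text{Design \ref{d1}:}\quad&\theta_1=E[\omega\cdot(y(1)-y(0))],\\
\text{Design \ref{d2}:}\quad&\theta_2=\int\gamma'(x)\,\omega(x)\,dx,\\
\text{Design \ref{d3}:}\quad&r!\,\theta_r=\int_0^1\frac{E[V_1^r\,G^{(r)}(V_0+V_1t)]}{E(V_1^r)}\,\omega(t)\,dt.
\end{align*}
In each case the weight $\omega$ is nonnegative, has total mass one, and does not involve the outcomes.

If the kernel is not $r$-alternating, there is an instance of the design with $r+2$ instrument values in which $\theta_r<0$, although $y(1)-y(0)$, $\gamma'$, or $G^{(r)}$, respectively, is strictly positive everywhere.
\end{theorem}

The theorem concerns the last coefficient only, and the sign reversals may require very unequal effects. It also shows what the interaction coefficient measures. With $C_a=\{z_{a-1}<T\le z_a\}$,
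\[
\theta_2(z_0,z_1,z_2)=\frac{E[y(1)-y(0)\mid C_2]-E[y(1)-y(0)\mid C_1]}{E(X_1\mid C_2)-E(X_1\mid C_1)} .
\]
Thus SMD compares complier groups with different covariate means. Any selection on gains is attributed to $X_1$, which is why Design \ref{d2} excludes it.

\begin{prop}[Examples]\label{prop:ex}
Under Assumption \ref{ass:reg}(b):
\begin{enumerate}
\item[(a)] A kernel is $1$-alternating if and only if it satisfies (\ref{eq:three}).
\item[(b)] Totally positive kernels, including the Gaussian, Laplace, and logistic kernels, are $r$-alternating for every $r$.
\item[(c)] No kernel $(1+t^2)^{-a}$ with $a>0$ is $1$-alternating.
\item[(d)] For $0<a\le2$, the kernel $\exp(-|t|^a)$ is $1$-alternating if and only if $a\ge1$. It is $2$-alternating if and only if $a\in\{1,2\}$.
\item[(e)] The kernel $\exp\{-t^2-2.1(1-\cos t)\}$ is $1$-alternating but not totally positive of order two.
\end{enumerate}
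\end{prop}

None of these statements depends on the bandwidth. By (d), a kernel can be safe for the treatment coefficient and unsafe for the interaction. For one slope, an argument of \citet{Leh} extends the result to several instruments.

\begin{prop}[Several independent instruments]\label{prop:multi}
In Design \ref{d1}, let $Z$ be a vector with independent coordinates, and let each $W(\cdot)$ be nondecreasing in every coordinate. If $\kappa$ is a product of $1$-alternating kernels satisfying Assumption \ref{ass:reg}(b), the first representation in Theorem \ref{thm:causal} holds with $\omega\ge0$.
\end{prop}

Much of the appeal of SMD lies in nonmonotone first stages, where linear IV may have no identifying power. To study them we use the \emph{threshold model}
\begin{equation}\label{eq:thr}
W=1\{U\le p(Z)\},\qquad y=y(W),\qquad U\sim\mathrm{Unif}[0,1],\qquad (U,y(0),y(1))\perp Z .
\end{equation}
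This is the model of \citet{IA} in the form given by \citet{Vyt}. It does not require $p$ to be monotone in $z$.

\begin{theorem}[Single-peaked first stages]\label{thm:peak}
Let $Z$ be scalar and atomless. Let $\tilde\kappa$ be symmetric, with $0<E|\tilde\kappa(Z_j,Z_l)|<\infty$ and $E[\tilde\kappa(Z_j,Z_l)\mid Z_j]=0$. Suppose that $E[\tilde\kappa(Z_j,Z_l)f(Z_j)f(Z_l)]\ge0$ for all bounded $f$. Then there is a threshold model with a single-peaked $p$ and bounded outcomes in which $y(1)>y(0)$ for everyone, and yet
\[
\frac{E[\tilde\kappa(Z_j,Z_l)W_jy_l]}{E[\tilde\kappa(Z_j,Z_l)W_jW_l]}<0 .
\]
\end{theorem}

The SMD slope has this form, with $\tilde\kappa(z,z')=\kappa(z,z')-E\kappa(z,Z)\,E\kappa(z',Z)/\langle1,1\rangle$. So does the slope computed after demeaning $y$ and $W$. The theorem allows unbounded and discontinuous kernels, and kernels tailored to the law of $Z$.

\section{Large Sample Theory with an Unrestricted First Stage}\label{sec:large}

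We now ask whether some other procedure can succeed without first-stage information. In this section potential outcomes lie in $[0,1]$, and $Z\in[0,1]^{q_Z}$. The second condition is a normalization. Following \citet{HV}, let $\MTE(u)=E[y(1)-y(0)\mid U=u]$.

The answer involves a larger model. In the \emph{noisy threshold model},
\begin{equation}\label{eq:noisy}
W=1\{U\le R\},\qquad y=y(W),\qquad (U,y(0),y(1))\perp(Z,R),
\end{equation}
where $U$ is uniform and the cutoff $R\in[0,1]$ is unobserved. Different values of $Z$ may carry different amounts of noise in the cutoff, much as decision makers differ in skill in \citet{CGY}. Model (\ref{eq:thr}) is the case $R=p(Z)$.

Let $\mathcal H$ be a nonempty, weakly closed set of laws of $(U,y(0),y(1))$ with $U$ uniform. Let $\mathcal P(\mathcal H)$ be the laws of $(y,W,Z)$ that (\ref{eq:thr}) generates from $\mathcal H$, as $p$ and the law of $Z$ vary freely. Let $\mathcal N(\mathcal H)$ be those that (\ref{eq:noisy}) generates, as the law of $(Z,R)$ varies freely. A test has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ throughout $\mathcal P(\mathcal H)$.

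\begin{theorem}[Testable alternatives]\label{thm:closure}\ \\
(a) Against a law in $\mathcal N(\mathcal H)$, every level-$\alpha$ test based on $n$ observations has power at most $\alpha+\binom n2\Pr(Z_1=Z_2)$. For an atomless instrument, this bound is $\alpha$.\\
(b) There is one sequence of level-$\alpha$ tests whose power tends to one against every law outside $\mathcal N(\mathcal H)$.
\end{theorem}

Requiring the level only for $C^\infty$ propensity scores changes nothing, because these are dense in $L^1$. The first bound also applies to discrete instruments whose values rarely repeat in the sample.

The noisy model still restricts IV estimands. Let $h(Z)$ be integrable with $Eh(Z)=0$ and $E[h(Z)W]>0$. Let $h_+$ and $h_-$ be its positive and negative parts, and put
\[
p_\pm=\frac{E[h_\pm(Z)W]}{E[h_\pm(Z)]},\qquad \OR_h=\frac{p_+(1-p_-)}{p_-(1-p_+)}\in(1,\infty].
\]

\begin{prop}[Odds-ratio bound on negative weights]\label{prop:or}
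In model (\ref{eq:noisy}), and hence in model (\ref{eq:thr}),
\[
\frac{E[h(Z)y]}{E[h(Z)W]}=\int_0^1\MTE(u)\,\omega(u)\,du,\qquad
\int_0^1\omega=1,\qquad \int_0^1\max(-\omega,0)\le\frac1{\OR_h-1}.
\]
If $a\le\MTE\le b$, the estimand is therefore within $(b-a)/(\OR_h-1)$ of the interval $[a,b]$.
\end{prop}

The representation is standard, and the inequality is what we add. It needs only two weighted take-up rates. In particular it applies to the SMD instrument in (\ref{eq:theta}), for any kernel and any first stage.

The next theorem shows that no procedure improves on this constant. For $\Delta\in(0,1]$, let $\mathcal H_\Delta$ be the hypothesis $0\le\MTE\le\Delta$ almost everywhere. Thus $\mathcal H_1$ says only that marginal effects are nonnegative.

\begin{theorem}[Sharp threshold for the sign of the effect]\label{thm:sharp}
Fix an atomless law of $Z$ and a propensity score $p$ with essential infimum $p_L$ and essential supremum $p_H>p_L$. Let $\OR=p_H(1-p_L)/\{p_L(1-p_H)\}$ and $\tau\in(0,1]$.
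\begin{enumerate}
\item[(a)] If $\tau>\Delta/(\OR-1)$, the tests of $\mathcal H_\Delta$ from Theorem \ref{thm:closure}(b) are consistent against every threshold model with this law of $Z$, this $p$, and $\MTE\le-\tau$ on $(p_L,p_H)$.
\item[(b)] If $\tau\le\Delta/(\OR-1)$, there is such a model against which every level-$\alpha$ test of $\mathcal H_\Delta$ has power at most $\alpha$, for every $n$. It has binary outcomes, $y(1)\le y(0)$ for everyone, and $\MTE=-\tau$ on $(p_L,p_H)$.
\end{enumerate}
\end{theorem}

The threshold is a worst case over outcome distributions. It applies even when the true $p$ is a smooth increasing probit, because the researcher has not assumed so. When $\Delta=1$ and $\OR\le2$, even the largest possible harm to every complier can be undetectable. The threshold vanishes when take-up reaches zero or one, and it tends to zero as the null approaches constant effects.

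\section{Application to the R-SMD and D-RSMD Estimators}\label{sec:app}

Let $X$ be a vector of covariates. Put $\tilde y=y-E(y\mid X)$, and let $\tilde P$ be the corresponding residual of $(P_1,\dots,P_r)'$. With $\kappa_{j,l}=\kappa(Z_j,Z_l)$, the R-SMD and D-RSMD estimands solve, respectively,
\begin{align}
E[\kappa_{j,l}\tilde P_j(\tilde y_l-\tilde P_l'\theta)]&=0,\label{eq:rsmd}\\
E\left[\kappa_{j,l}\left(\tilde P_j-\frac{E(\kappa_{j,l}\tilde P_j\mid X_l)}{E(\kappa_{j,l}\mid X_l)}\right)(\tilde y_l-\tilde P_l'\theta)\right]&=0.\label{eq:drsmd}
\end{align}

\begin{prop}\label{prop:app}
Fix any kernel satisfying Assumption \ref{ass:reg}(b).
\begin{enumerate}
\item[(a)] If $Z$ is independent of $X$, the solutions of (\ref{eq:drsmd}) are the slopes of SMD with an intercept.
\item[(b)] There is an instance of Design \ref{d1}, with constant $X$, in which all effects are positive and the R-SMD estimand is negative.
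\item[(c)] If the instrument in Design \ref{d1} is randomized only conditionally on $X$, the D-RSMD estimand can be negative although all effects are positive.
\end{enumerate}
\end{prop}

The correction in (\ref{eq:drsmd}) was introduced to remove regularization bias. Parts (a) and (b) show that it has a second role. With a fully randomized instrument and a Gaussian kernel, D-RSMD has nonnegative weights in the three designs, whereas R-SMD can fail in Design \ref{d1} with every kernel. For the interaction, this guarantee needs at least three instrument values. Part (c) shows that it does not extend to instruments whose law depends on the covariates.

\appendix
\section{Appendix: Proofs of the Theoretical Results}

\subsection{Alternating Families of Vectors}

Let $v_1,\dots,v_N$ be linearly independent vectors in a real Hilbert space, and let $K_{ac}=(v_a,v_c)$. For a set $S$ of indices, let $v_a^S$ be the residual of $v_a$ after projection on $\{v_s:s\in S\}$. Let $\nu(a,c;S)$ count the elements of $S$ strictly between $a$ and $c$. Call the family $r$-alternating, for $r\ge0$, if
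\begin{equation}\label{eq:alt}
(-1)^{\nu(a,c;S)}\,(v_a^S,v_c^S)\ge0\qquad\text{whenever }|S|\le r\text{ and }a,c\notin S .
\end{equation}
Multiplying the vectors by positive numbers preserves this property.

Let $\phi(z)=\kappa(z,\cdot)$, viewed in the reproducing kernel Hilbert space of $\kappa$. Assumption \ref{ass:reg}(b) makes these vectors linearly independent. For $a\ne c$, the $(a,c)$ entry of the inverse Gram matrix of $S\cup\{a,c\}$ has the sign opposite to $(v_a^S,v_c^S)$. The positions of $a$ and $c$ in that set differ by $\nu(a,c;S)+1$. Hence the kernel is $r$-alternating exactly when every family $\phi(z_1),\dots,\phi(z_N)$ with $z_1<\dots<z_N$ is $r$-alternating.

\begin{lemma}\label{lem:res}
If a family is $r$-alternating and $|S'|\le r$, then the vectors $\sigma_av_a^{S'}$, $a\notin S'$, form an $(r-|S'|)$-alternating family, where $\sigma_a=(-1)^{\#\{s\in S':\,s<a\}}$.
\end{lemma}

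\begin{proof}
Taking residuals on $S'$, and then on the residuals indexed by a disjoint set $S''$, gives the residuals on $S'\cup S''$. Also $\sigma_a\sigma_c=(-1)^{\nu(a,c;S')}$. The claim is therefore (\ref{eq:alt}) for $S=S'\cup S''$.
\end{proof}

\begin{lemma}\label{lem:one}
A family is $1$-alternating if and only if all $K_{ac}\ge0$ and
\begin{equation}\label{eq:tri}
K_{ab}K_{bc}\ge K_{ac}K_{bb}\qquad\text{for all }a\le b\le c.
\end{equation}
\end{lemma}

\begin{proof}
Inequality (\ref{eq:tri}) is an equality if $a=b$ or $b=c$. Otherwise the two conditions are (\ref{eq:alt}) for $S=\emptyset$ and for a single index between $a$ and $c$. It remains to show that they imply (\ref{eq:alt}) for a single index outside the pair. For $a<b<c$, the correlations satisfy $0\le\rho_{ac}\le\rho_{ab}\rho_{bc}$. Thus $\rho_{ac}\rho_{bc}\le\rho_{ab}$ and $\rho_{ac}\rho_{ab}\le\rho_{bc}$, which are the remaining cases.
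\end{proof}

\begin{lemma}\label{lem:add}
Replacing $v_i$ by $v_i+v_{i+1}$ in an $r$-alternating family gives an $r$-alternating family.
\end{lemma}

\begin{proof}
Linear independence and nonnegativity of inner products are preserved. This settles $r=0$.

Let $r=1$. We check (\ref{eq:tri}) for the new family at $a<b<c$. Both sides are linear in $v_a$ and in $v_c$, which handles $i=a$ and $i=c$. If $i=b$, put $b'=b+1\le c$. The Cauchy--Schwarz inequality, (\ref{eq:tri}) for the old family, and the triangle inequality give
\begin{align*}
(K_{ab}+K_{ab'})(K_{bc}+K_{b'c})
&\ge\big(\sqrt{K_{ab}K_{bc}}+\sqrt{K_{ab'}K_{b'c}}\big)^2\\
&\ge K_{ac}\,(\|v_b\|+\|v_{b'}\|)^2\ \ge\ K_{ac}\,\|v_b+v_{b'}\|^2 .
\end{align*}

For general $r$, fix $a$, $c$ and $S$ as in (\ref{eq:alt}). If $i+1\in S$, the replacement changes neither the span indexed by $S$ nor the two residuals.

Otherwise put $S'=S\setminus\{i\}$. This set contains neither $i$ nor $i+1$. Hence $\sigma_i=\sigma_{i+1}$, and the replacement commutes with passing to the signed residuals of Lemma \ref{lem:res}. Those residuals are $e$-alternating, where $e=|S\setminus S'|\in\{0,1\}$. By the two cases already proved, they remain so after the replacement. Their inequality for $(a,c;S\setminus S')$ is the required inequality for $(a,c;S)$.
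\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\textbf{(i) implies (ii), for finite support.} Let $Z$ take the values $z_1<\dots<z_N$ with probabilities $w_a>0$. Put $v_a=w_a\phi(z_a)$, and identify a sequence $f=(f_a)$ with $\sum_af_av_a$. This identification preserves inner products.

We prove the following claim by induction on $r$. Suppose that $(v_a)$ is any $r$-alternating family. Suppose that, for $s<r$, the determinants of $(u_0,\dots,u_s)$ on consecutive indices are positive. Suppose also that those of $(u_0,\dots,u_{r-1},f)$ and $(u_0,\dots,u_{r-1},g)$ are nonnegative. Then $Q(f,g)\ge0$.

For $r=0$, we have $Q(f,g)=\sum f_aK_{ac}g_c$, and every term is nonnegative. Let $r\ge1$. If $N\le r$, the sequences $u_0,\dots,u_{N-1}$ span $\mathbb R^N$ and $Q=0$. Otherwise, multiply $v_a$ by $u_{0,a}>0$ and divide every sequence by $u_0$. We may thus assume $u_0=1$.

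Apply Lemma \ref{lem:add} for $i=N-1,\dots,1$. It shows that the tail sums $\bar v_a=v_a+\dots+v_N$ are $r$-alternating. Summation by parts gives
\[
\sum_af_av_a=f_1\bar v_1+\sum_{a\ge2}(f_a-f_{a-1})\bar v_a ,
\]
and $u_0$ corresponds to $\bar v_1$. Projecting out $u_0$ therefore replaces each sequence by its first differences, and replaces the family by the residuals of $\bar v_2,\dots,\bar v_N$ on $\bar v_1$. These residuals are $(r-1)$-alternating by Lemma \ref{lem:res}, since their signs $\sigma_a$ all agree.

Subtracting adjacent rows shows that each consecutive determinant of the differenced sequences equals an original consecutive determinant with the column $u_0$ restored. So the induction hypothesis applies. Projecting in two steps leaves $Q(f,g)$ unchanged, and the claim follows.

\textbf{(i) implies (ii), in general.} Apply the finite case to the empirical law of $n$ independent draws of $Z$. For integrable $f$, the strong law in a separable Hilbert space gives $n^{-1}\sum_if(Z_i)\phi(Z_i)\to E[f(Z)\phi(Z)]$ almost surely. A nontrivial combination of $u_0,\dots,u_{r-1}$ has at most $r-1$ zeros in $\mathcal Z$. The limiting Gram matrix is therefore nonsingular by Assumption \ref{ass:reg}. Hence the empirical values of $Q(f,g)$ converge to the population value, which is nonnegative.

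\textbf{(ii) implies (iii).} By Cramer's rule, $\theta_r(z_0,\dots,z_r)$ is the determinant of $(u_0,\dots,u_{r-1},m)$ divided by that of $(u_0,\dots,u_r)$. If all these ratios are at least $c$, then $m-cu_r$ is convex relative to $u_0,\dots,u_{r-1}$. So is $u_r$. Thus $Q(m-cu_r,u_r)\ge0$, which means $\theta_r\ge c$. Replacing $m$ by $-m$ gives the upper bound.

\textbf{(iii) implies (i).} Suppose that the sign condition fails. We may assume that it fails on exactly $r+2$ points $z_0<\dots<z_{r+1}$. Indeed, if we append points $L,2L,\dots$ and let $L\to\infty$, the kernel matrix tends to the direct sum of the original matrix and an identity matrix. Put $c_{ij}=(-1)^{i+j}(K^{-1})_{ij}$, and choose $a<b$ with $c_{ab}<0$.

Give $z_i$ probability $w_i>0$, and let $\pi(z_i)=t_i$ with $0<t_0<\dots<t_{r+1}<1$. Take $u_s=\pi^s$, which are ordered, and let $f_0(t)=(t-t_r)_+^{r+1}$. Let $M(g)$ be the $(r+2)\times(r+1)$ matrix with rows $w_i(1,t_i,\dots,t_i^{r-1},g(t_i))$. By the Schur complement formula, $Q(f_0\circ\pi,\pi^r)$ is a positive multiple of $\det[M(f_0)'KM(t^r)]$.

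Let $x_i>0$ be the determinant of $M(t^r)$ without row $i$. It is a Vandermonde determinant times $\prod_{l\ne i}w_l$. By choosing $w$, we can thus make $x$ proportional to any positive vector.

The corresponding determinant of $M(f_0)$ is $x_i$ times the divided difference of $f_0$ at the points other than $t_i$. Since $f_0$ vanishes at $t_0,\dots,t_r$, this divided difference is
\[
\frac{f_0(t_{r+1})}{\prod_{l\le r}(t_{r+1}-t_l)}\,e_i,\qquad e_i=t_{r+1}-t_i .
\]
The minor of $K$ without row $i$ and column $j$ is $c_{ij}\det K$. By the Cauchy--Binet formula, $Q(f_0\circ\pi,\pi^r)$ has the sign of $\sum_{i,j}x_ix_je_ic_{ij}$.

Evaluate this form at $x_a=\xi$ and $x_b=1$, with the other coordinates zero. With $\eta=e_b/e_a$, its value is
\[
e_a\,[\xi^2c_{aa}+\xi(1+\eta)c_{ab}+\eta c_{bb}].
\]
Choose $\xi>0$ small, and then choose the $t_i$ so that $\eta$ is small enough (it is zero if $b=r+1$). The value is then negative, and it stays negative for a nearby positive $x$.

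Finally put $f(t)=f_0(t)+\delta t^r$ with $\delta>0$ small. Then
\begin{equation}\label{eq:counter}
f^{(r)}>0\ \text{ everywhere}\qquad\text{and}\qquad Q(f\circ\pi,\pi^r)<0 .
\end{equation}
Let $P_s=\pi(Z)^s$ and $y=f(\pi(Z))$. The just-identified estimands are $r$th divided differences of $f$, so they are positive, while $\theta_r<0$. This contradicts (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:causal}}

\begin{proof}
Suppose that the kernel is $r$-alternating. Since $Q(f,u_r)=E[f(Z)h(Z)]$ with $h$ bounded, Fubini's theorem justifies the exchanges of integrals below.

In Design \ref{d1}, $m(z)=Ey(0)+E[(y(1)-y(0))W(z)]$ and $p(z)=EW(z)$. The representation holds with $\omega=Q(W(\cdot),p)/Q(p,p)$, which has mean one. Both $W(\cdot)$ and $p$ are nondecreasing, so $\omega\ge0$ by Theorem \ref{thm:main}(ii).

In Design \ref{d2}, let $X_1\in[x_L,x_H]$ and put $g_x(z)=\Pr(X_1>x,\,T\le z)$. Then
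\[
m=Ey(0)+\gamma(x_L)u_1+\int_{x_L}^{x_H}\gamma'(x)g_x\,dx,\qquad u_2=x_Lu_1+\int_{x_L}^{x_H}g_x\,dx .
\]
The function $u_1$ is strictly increasing. The determinant of $(1,u_1,g_x)$ at $z_0<z_1<z_2$ is
\[
\Pr(C_1)\Pr(C_2)\,[\Pr(X_1>x\mid C_2)-\Pr(X_1>x\mid C_1)]\ge0 .
\]
The same computation with conditional means shows that $1,u_1,u_2$ are ordered. Hence $\omega(x)=Q(g_x,u_2)/Q(u_2,u_2)$ is a probability density on $[x_L,x_H]$, and it gives the representation.

In Design \ref{d3}, $u_s$ is a polynomial of degree $s$ in $\pi$, with leading coefficient $E(V_1^s)>0$. So the $u_s$ are ordered. Also $m=F\circ\pi$, where $F(t)=EG(V_0+V_1t)$ and $F^{(r)}(t)=E[V_1^rG^{(r)}(V_0+V_1t)]$. By Taylor's formula, $m$ differs from
\[
\frac1{(r-1)!}\int_0^1F^{(r)}(t)\,(\pi-t)_+^{r-1}\,dt
\]
by a polynomial in $\pi$ of degree below $r$. Here $(\pi-t)_+^0$ means $1\{\pi>t\}$. The representation follows with
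\[
\omega(t)=r\,Q\big((\pi-t)_+^{r-1},\pi^r\big)\big/Q(\pi^r,\pi^r),
\]
which integrates to one. The truncated power is a pointwise limit of smooth functions with nonnegative $r$th derivative. Its $r$th divided differences are therefore nonnegative, and $\omega\ge0$ by Theorem \ref{thm:main}(ii).

Now suppose that the kernel is not $r$-alternating, and take $Z$, $\pi$ and $f$ from (\ref{eq:counter}). Extend $\pi$ to a continuous increasing bijection from $\mathbb R$ to $(0,1)$. For Design \ref{d3}, use $V_0=0$, $V_1=1$ and $G=f$.

For the other two designs, let $U$ be uniform, $T=\pi^{-1}(U)$, $W(z)=1\{T\le z\}$, $y(0)=0$ and $y(1)=f'(U)$. Then $u_1=\pi$ and $m=f\circ\pi$, which settles Design \ref{d1}. In Design \ref{d2}, also put $X_1=2U$. Then $u_2=\pi^2$, and $\gamma(x)=f'(x/2)$ has a positive derivative.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:ex} and \ref{prop:multi}}

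\begin{proof}[Proof of Proposition \ref{prop:ex}]
Part (a) is Lemma \ref{lem:one}.

For (b), $(-1)^{a+b}(K^{-1})_{ab}$ is a minor of $K$ divided by $\det K$. A totally positive kernel has nonnegative minors on ordered points, and the three kernels named are totally positive \citep[Chapter 7]{Karlin}.

For (c), $k(2t)>k(t)^2$ when $t$ is large.

For (d), $(s+t)^a\ge s^a+t^a$ holds for all $s,t>0$ exactly when $a\ge1$. The cases $a=1,2$ are covered by (b). Let $1<a<2$, and use the points $-1,0,\varepsilon,1$ with $S=\{0,\varepsilon\}$. Condition (\ref{eq:alt}) requires
\[
k(2)-k(1)^2-\frac{[k(1+\varepsilon)-k(1)k(\varepsilon)]\,[k(1-\varepsilon)-k(1)k(\varepsilon)]}{1-k(\varepsilon)^2}\ge0 .
\]
The fraction is $O(\varepsilon^{2-a})$ and $k(2)<k(1)^2$. So the condition fails for small $\varepsilon$.

For (e), the kernel is the characteristic function of a normal variable plus an independent symmetric compound Poisson variable. It thus satisfies Assumption \ref{ass:reg}(b). The function $\psi=-\log k$ has second derivative $2+2.1\cos t$, which takes negative values. So $k$ is not log-concave, and hence not totally positive of order two. On the other hand,
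\[
\psi(s+t)-\psi(s)-\psi(t)=2st+8.4\sin(s/2)\sin(t/2)\cos\{(s+t)/2\}.
\]
The last term is nonnegative when $s,t\le\pi/2$. Otherwise $|\sin(s/2)\sin(t/2)|\le0.91\,st/4$, and the sum is again positive. So (\ref{eq:three}) holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:multi}]
Since $\kappa\ge0$, we may give $(Z_j,Z_l)$ the probability law with density $\kappa/\langle1,1\rangle$ relative to its original law. Under the new law,
\[
Q(f,g)=\langle1,1\rangle\,\mathrm{Cov}(f(Z_j),g(Z_l)),
\]
and the coordinate pairs are independent of one another.

Let $f$ and $g$ be bounded and nondecreasing in every coordinate, and condition on the last pair. The conditional covariance is nonnegative by induction on the dimension. The two conditional means are nondecreasing functions of the last coordinates of $Z_j$ and $Z_l$, respectively. Their covariance is nonnegative by Theorem \ref{thm:main}(ii), which also starts the induction. Thus $Q(W(\cdot),p)\ge0$, and we conclude as for Design \ref{d1}.
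\end{proof}

\subsection{Proof of Theorem \ref{thm:peak}}

\begin{proof}
Write $\tilde Q(f,g)=E[\tilde\kappa(Z_j,Z_l)f(Z_j)g(Z_l)]$. We first show that $\tilde Q(1_A,1_B)<0$ for some intervals $A\subset B$. Suppose not, and put
\[
h_b(z)=E[\tilde\kappa(z,Z)1\{Z\le b\}].
\]
Taking $B=(-\infty,b]$ and varying $A$ shows that $h_b\ge0$ almost everywhere on $(-\infty,b]$. Taking $B=(b,\infty)$ and using the centering of $\tilde\kappa$ shows that $h_b\le0$ almost everywhere on $(b,\infty)$.

For almost every $z$, these signs hold for all rational $b$. Also $b\mapsto h_b(z)$ is continuous, because $Z$ is atomless. Hence $h_z(z)=0$ almost everywhere. By symmetry, and since $\Pr(Z_j=Z_l)=0$,
\[
\tilde Q(1_{(-\infty,c]},1_{(-\infty,c]})=2E[h_Z(Z)1\{Z\le c\}]=0\qquad\text{for every }c.
\]
The Cauchy--Schwarz inequality gives $\tilde Q(1_{(-\infty,a]},1_{(-\infty,c]})=0$ for all $a$ and $c$. So $\tilde\kappa=0$ almost everywhere, a contradiction.

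Fix such $A\subset B$. The function $p=\frac14+\frac14 1_B+\varepsilon1_A$ is single-peaked, and $\tilde Q(1_A,p)<0$ for small $\varepsilon>0$. In particular $\tilde Q(p,p)>0$. Let $y(0)=0$. Let $y(1)=1$ when $\frac12<U\le\frac12+\varepsilon$, and $y(1)=\delta>0$ otherwise. Then $m=\frac\delta4(1+1_B)+\varepsilon1_A$, so $\tilde Q(m,p)<0$ for small $\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:closure}}

\begin{proof}
(a) Take a noisy threshold model that generates the given law and whose law of $(U,y(0),y(1))$ lies in $\mathcal H$. Using conditional quantiles, write $R=\varrho(Z,\xi)$, where $\xi$ is uniform and independent of the other variables.

Partition the cube into dyadic cells, and let $c(z)$ be the cell containing $z$. Draw an independent uniform $\xi_c$ for each cell, and set $p_\xi(z)=\varrho(z,\xi_{c(z)})$. Each realization defines a member of $\mathcal P(\mathcal H)$. The rejection probability, averaged over $(\xi_c)$, is thus at most $\alpha$.

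Condition on $Z_1,\dots,Z_n$. When they lie in distinct cells, the variables $\xi_{c(Z_i)}$ are independent uniforms. The sample then has the same conditional law as in the noisy model. So the power is at most $\alpha+\binom n2\Pr(c(Z_1)=c(Z_2))$. Refining the partition gives the claim.

(b) The set $\mathcal H$ and the set of laws of $(Z,R)$ are weakly compact. The map from $(U,y(0),y(1),Z,R)$ to $(y,W,Z)$ is continuous outside $\{U=R\}$. This event has probability zero, because $U$ is uniform and independent of $R$. By the continuous mapping theorem, $\mathcal N(\mathcal H)$ is weakly compact. It contains $\mathcal P(\mathcal H)$.

Let $f_1,f_2,\dots$ be dense in the unit ball of continuous functions on the sample space. The metric
\[
d(F,F')=\sum_{i\ge1}2^{-i}\left|\int f_i\,d(F-F')\right|
\]
generates the weak topology. The empirical law $\hat F_n$ of a sample from $F$ satisfies $E\,d(\hat F_n,F)\le n^{-1/2}$.

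Reject when $d(\hat F_n,\mathcal N(\mathcal H))>1/(\alpha\sqrt n)$. Markov's inequality gives level $\alpha$. A law outside $\mathcal N(\mathcal H)$ has positive distance from it, so the power tends to one.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:or} and Theorem \ref{thm:sharp}}

\begin{proof}[Proof of Proposition \ref{prop:or}]
Put $S_\pm(u)=E[h_\pm(Z)1\{R\ge u\}]/E[h_\pm(Z)]$. These functions are nonincreasing, take values in $[0,1]$, and integrate to $p_\pm$. We have $Eh_+=Eh_-$ and $E(y\mid Z,R)=Ey(0)+\int_0^R\MTE$. The representation therefore holds with $\omega=(S_+-S_-)/(p_+-p_-)$.

Now $\max(S_--S_+,0)\le S_-(1-S_+)$. The two factors on the right are monotone in opposite directions, so Chebyshev's integral inequality gives
\[
\int_0^1\max(-\omega,0)\le\frac{p_-(1-p_+)}{p_+-p_-}=\frac1{\OR_h-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
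The hypothesis $\mathcal H_\Delta$ says that $0\le E[g(U)(y(1)-y(0))]\le\Delta Eg(U)$ for all continuous $g\ge0$. It is therefore weakly closed.

(a) Let $A=\{p\le p_L+\varepsilon\}$ and $B=\{p\ge p_H-\varepsilon\}$, with $2\varepsilon<p_H-p_L$. Put $h=1_B/\Pr(Z\in B)-1_A/\Pr(Z\in A)$. For almost all $z\in A$ and $z'\in B$,
\[
m(z')-m(z)\le-\tau\,[p(z')-p(z)].
\]
So the IV estimand with instrument $h$ is at most $-\tau$.

If the observed law belonged to $\mathcal N(\mathcal H_\Delta)$, Proposition \ref{prop:or} would bound the same estimand below by $-\Delta/(\OR_h-1)$. Since $\OR_h\to\OR$ as $\varepsilon\to0$, this is impossible. Theorem \ref{thm:closure}(b) applies.

(b) The condition on $\tau$ forces $0<p_L<p_H<1$. Put $\delta=\tau(\OR-1)\le\Delta$, so that
\begin{equation}\label{eq:match}
\delta\,p_L(1-p_H)=\tau\,(p_H-p_L).
\end{equation}
Define two models with binary outcomes by the following means of $(y(0),y(1))$ given $U$:
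\[
\begin{array}{l|ccc}
&U\le p_L&p_L<U\le p_H&U>p_H\\\hline
\text{Null}&\big(\frac{1-\delta}2,\frac{1+\delta}2\big)&\big(\frac12,\frac12\big)&\big(\frac12,\frac12\big)\\[4pt]
\text{Alternative}&\big(\frac{1+\delta}2,\frac{1+\delta}2\big)&\big(\frac{1+\tau}2,\frac{1-\tau}2\big)&\big(\frac{1-\delta p_L}2,\frac{1-\delta p_L}2\big)
\end{array}
\]
Generate both potential outcomes from one additional uniform variable. The first model then belongs to $\mathcal H_\Delta$, and the second has the properties claimed.

Given $Z$, the law of $(y,W)$ is determined by the conditional means of $W$, $yW$ and $y(1-W)$. Under the alternative, this triple is affine in $p(Z)\in[p_L,p_H]$. By (\ref{eq:match}), its values at the two endpoints are
\[
\Big(p_L,\ \frac{p_L(1+\delta)}2,\ \frac{1-p_L}2\Big)
\qquad\text{and}\qquad
\Big(p_H,\ \frac{p_H(1+\delta p_L)}2,\ \frac{(1-p_H)(1-\delta p_L)}2\Big).
\]
Under the null, the cutoff $R=p_L$ gives the first triple. A Bernoulli cutoff with mean $p_H$ gives the second.

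Given $Z$, use the Bernoulli cutoff with probability $(p(Z)-p_L)/(p_H-p_L)$, and use $R=p_L$ otherwise. This reproduces the observed law of the alternative, which thus lies in $\mathcal N(\mathcal H_\Delta)$. Theorem \ref{thm:closure}(a) completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:app}}

\begin{proof}
(a) Let $u=(u_1,\dots,u_r)'$. Independence of $Z$ and $X$ gives $E(\tilde P\mid Z)=u(Z)-Eu(Z)$ and $E(\tilde y\mid Z)=m(Z)-Em(Z)$. It also makes the ratio in (\ref{eq:drsmd}) equal to the constant $\langle u-Eu,1\rangle/\langle1,1\rangle$. The equation becomes
\[
\Big\langle u-\frac{\langle u,1\rangle}{\langle1,1\rangle},\ m-u'\theta\Big\rangle=0 .
\]
These are the SMD normal equations after the intercept is projected out.

(b) Let $Z$ take the values $0,L,2L$ with probabilities $0.1$, $0.8$, $0.1$. Put $g_1=1\{z\ge L\}-0.9$ and $g_2=1\{z\ge2L\}-0.1$. As $L\to\infty$, the kernel matrix tends to the identity, and
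\[
\langle g_1,g_2\rangle\to0.0009-0.0064+0.0009<0.
\]
Fix a large $L$. Let a share $1-\varepsilon$ of individuals have $W(z)=1\{z\ge L\}$ and effect $\delta>0$. Let the rest have $W(z)=1\{z\ge2L\}$ and effect one. The solution of (\ref{eq:rsmd}) has the sign of
\[
\big\langle(1-\varepsilon)g_1+\varepsilon g_2,\ (1-\varepsilon)\delta g_1+\varepsilon g_2\big\rangle .
\]
This is negative when first $\varepsilon$ and then $\delta$ are small.

(c) Let $X$ index three strata with probabilities $\frac25,\frac25,\frac15$. Within them, let $Z$ be uniform on $\{0,L\}$, $\{2L,3L\}$ and $\{L,2L\}$, respectively. Everyone takes the treatment exactly when $z$ reaches the higher value of their stratum. Let $y(0)=0$, and let effects be constant within strata.

Put $\bar\kappa(z)=E\kappa(z,Z)$ and $\zeta(z)=E[\kappa(z,Z)\tilde W]/\bar\kappa(z)$. Equation (\ref{eq:drsmd}) is IV with the instrument
\[
\bar\kappa(Z)\left\{\zeta(Z)-\frac{E[\bar\kappa(Z)\zeta(Z)\mid X]}{E[\bar\kappa(Z)\mid X]}\right\},
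\]
which has mean zero given $X$. A stratum with values $z<z'$ thus receives a weight proportional to its probability times
\[
\frac{\bar\kappa(z)\bar\kappa(z')}{\bar\kappa(z)+\bar\kappa(z')}\,[\zeta(z')-\zeta(z)].
\]
As $L\to\infty$, the values of $\bar\kappa$ at the four points tend to $(\frac15,\frac3{10},\frac3{10},\frac15)$. Those of $\zeta$ tend to $(-\frac12,\frac16,-\frac16,\frac12)$. The normalized weights tend to $(16,16,-5)/27$. With stratum effects $(1,1,7)$, the estimand tends to $-1/9$.
\end{proof}

\end{document}
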